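\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\PP}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\bl}{{\boldsymbol\lambda}}
\newcommand{\bo}{{\boldsymbol\omega}}
\newcommand{\ba}{{\boldsymbol\alpha}}
\newcommand{\bxi}{{\boldsymbol\xi}}
\newcommand{\bc}{{\mathbf c}}
\newcommand{\bd}{{\mathbf d}}
\newcommand{\be}{{\mathbf e}}
\newcommand{\bg}{{\mathbf g}}
\newcommand{\bh}{{\mathbf h}}
\newcommand{\bs}{{\mathbf s}}
\newcommand{\bt}{{\mathbf t}}
\newcommand{\bu}{{\mathbf u}}
\newcommand{\bv}{{\mathbf v}}
\newcommand{\bw}{{\mathbf w}}
\newcommand{\bx}{{\mathbf x}}
\newcommand{\by}{{\mathbf y}}
\newcommand{\zero}{{\mathbf 0}}
\newcommand{\one}{{\mathbf 1}}
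\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\nrank}{nrank}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\MV}{MV}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\Tor}{Tor}
\DeclareMathOperator{\ini}{in}
\DeclareMathOperator{\ch}{ch}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{The number of eigenvalues of rectangular multiparameter eigenvalue problems with coefficients in spaces spanned by rank-one matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An eigenvalue of a rectangular multiparameter eigenvalue problem is a point at which a matrix polynomial in $k$ variables loses rank. For degree $d$ and generic unstructured $(n+k-1)\times n$ coefficients there are $d^k\binom{n+k-1}{k}$ eigenvalues. We extend this count to problems of any size, any normal rank, and any set of monomials, whose coefficients are chosen generically and independently from prescribed spaces spanned by rank-one matrices. Zero patterns, prescribed row and column spaces, and Hankel or Toeplitz coefficients are of this kind. From volumes of differences of polytopes in $\R^k$ we form a univariate polynomial that is constant if and only if there are finitely many eigenvalues with nonzero components. These eigenvalues are then simple, and the constant is their number. For size $(n+k-1)\times n$ and full normal rank we also give an explicit condition under which a given problem attains a finite generic count, and closed formulas for prescribed ranks and prescribed degrees.

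\medskip\noindent
{\bf Keywords:} Rectangular multiparameter eigenvalue problem, structured matrix polynomial, number of eigenvalues, mixed volume, Bernstein's theorem
\end{abstract}

\section{Introduction}
Consider a matrix polynomial
\begin{equation}\label{rmep}
M(\bl)=\sum_{\bo}\bl^{\bo}A_{\bo},\qquad A_{\bo}\in\C^{m\times n},
\end{equation}
in the variables $\bl=(\lambda_1,\dots,\lambda_k)$, $k\ge1$. Its \emph{normal rank} $\nrank(M)$ is the largest value of $\rank M(\bl)$. The \emph{rectangular multiparameter eigenvalue problem} (RMEP) asks for the \emph{eigenvalues} of $M$, the points where $\rank M(\bl)<\nrank(M)$. If the normal rank is \emph{full}, that is, equal to $n$, these are the points where $M(\bl)\bx=\zero$ has a nonzero solution. The \emph{multiplicity} of an isolated eigenvalue is the dimension over $\C$ of the local ring at that point modulo the minors of order $\nrank(M)$. The eigenvalue is \emph{simple} if this dimension is one.

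One expects finitely many eigenvalues when $m=n+k-1$. For this size Shapiro and Shapiro \cite{SS} counted the eigenvalues of linear problems, and Hochstenbach, Ko\v{s}ir, and Plestenjak \cite[Thm.~3]{HKP} proved that a generic problem of degree $d$ has
\begin{equation}\label{dense}
d^k\binom{n+k-1}{k}
\end{equation}
eigenvalues. They remark that conditions for the finiteness of the spectrum appear hard to give, and they leave aside problems whose normal rank is not full. Structured problems often have far fewer eigenvalues than \eqref{dense}. The true number matters in practice, since it is the least number of paths that a homotopy method such as \cite{PV} has to follow.

Several refinements of \eqref{dense} are known. If the degree of each entry is the sum of a row degree and a column degree, the Giambelli--Thom--Porteous formula applies \cite[Ch.~14]{FulIT}; see \cite{HSSV} for bounds and algorithms, and \cite{LKD} for a recent use in model reduction. Labahn et al.\ \cite{LSSV} prescribe the monomials column by column. Esterov \cite{Est09,Est12} allows a different Newton polyhedron in each entry. In these generic counts the entries of $M$ are independent of each other.

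Linear relations among the entries are treated for $n=1$ by Esterov \cite{Est24} and by Kaveh, Khovanskii, and Spink \cite{KKS}; see also \cite{Checa}. They extend Bernstein's theorem \cite{Ber} to vector polynomials whose coefficients are generic in prescribed subspaces. Their results apply to $M(\bl)\bx=\zero$, as a system in $(\bl,\bx)$, only if the structure is preserved by scaling the columns. Helminck and Ren \cite{HR} express generic root counts of wide classes of systems as tropical intersection numbers. We know of no earlier volume formula for \eqref{rmep} that allows relations along both rows and columns.

In this paper we study the spaces of matrix polynomials
\[
\cL=\bigoplus_{\bo}\bl^{\bo}\cL_{\bo},\qquad \cL_{\bo}\subseteq\C^{m\times n},
\]
where the sum is finite and each subspace $\cL_{\bo}$ is spanned by matrices of rank one. We call such a space an \emph{admissible structure}. For instance, $\cL_{\bo}$ may be given by a zero pattern, or by a row space and a column space. It may also consist of all Hankel or all Toeplitz matrices, as these spaces are spanned by the matrices $[z^{i+l}]_{i,l}$ and $[z^{i-l}]_{i,l}$, $z\ne0$. The type may vary with $\bo$. Entrywise supports, the setting of \cite{KKS}, and the setting of \eqref{dense} are all special cases.

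We attach to $\cL$ an explicit polynomial $\chi_{\cL}(\tau)$, and consider the eigenvalues with nonzero components of a generic $M\in\cL$. For full normal rank and any $m\ge n$, Theorem~\ref{main} shows that $\chi_{\cL}$ gives the dimension and the degree of this set. In particular, the set is finite exactly when $\chi_{\cL}$ is constant, and it then consists of $\chi_{\cL}(0)$ simple eigenvalues. Theorem~\ref{singular} extends the finiteness criterion and the count to any normal rank. For $m=n+k-1$, full normal rank, and constant $\chi_{\cL}$, Theorem~\ref{special} replaces the word generic by an explicit condition and bounds the number of isolated eigenvalues when the condition fails. For the same size, Theorems~\ref{ranks} and~\ref{degrees} give closed formulas for prescribed ranks and degrees.

We borrow two ideas. The polytopes in Section~\ref{sec:idea} and their relation to toric vector bundles come from \cite{KKS}. The control of the maximal minors at infinity comes from a theorem of Conca, De Negri, and Gorla \cite{CDG}.

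{\bf Outline.} Section~\ref{sec:idea} defines $\chi_{\cL}$ and illustrates it. Section~\ref{sec:minors} contains auxiliary results on minors, which we use in Section~\ref{sec:count} to prove the main theorem. Section~\ref{sec:singular} treats arbitrary normal rank, eigenvalues with zero components, and fixed constant terms. The closed formulas are derived in Sections~\ref{sec:ranks} and~\ref{sec:degrees}, and Section~\ref{sec:concl} sums up.

{\bf Notation.} Vectors and tuples are bold. We write $\T=(\C\setminus\{0\})^k$ and $\Sigma=\conv\{\zero,\be_1,\dots,\be_k\}\subset\R^k$. The mixed volume is normalized by $\MV(P,\dots,P)=k!\vol(P)$. The exterior product of the columns of an $m\times n$ matrix $A$ is $\Det A\in\bigwedge^n\C^m$; its coordinates are the $n\times n$ minors. Generic means outside a proper algebraic subset. The normal rank of a structure is that of its generic member.

\section{From structures to polytopes}\label{sec:idea}
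A \emph{graded space} is a finite sum $\cG=\bigoplus\bl^{\bo}\cG_{\bo}$, where the $\cG_{\bo}$ are subspaces of one finite-dimensional vector space. Let $\cG(\one)=\sum\cG_{\bo}$. As in \cite[Def.~1.6]{KKS}, we put $P_0(\cG)=\{\zero\}$ and, for $1\le r\le\dim\cG(\one)$,
\begin{align*}
P_r(\cG)&=\conv\{\bo_1+\dots+\bo_r:\ \text{there are linearly independent }\bg_i\in\cG_{\bo_i}\},\\
Q_r(\cG)&=P_r(\cG)-P_{r-1}(\cG).
\end{align*}
The difference is formal, and two differences are identified if their support functions agree. The volume of a Minkowski combination $\sum a_iP_i$ is a homogeneous polynomial of degree $k$ in the $a_i\ge0$. We use the same polynomial to define the volume for all real $a_i$.

The $Q_r$ can be found by a greedy rule. Let $\bxi\in\Z^k$ be generic and call $\langle\bxi,\bo\rangle$ the $\bxi$-weight of $\bo$. Write $P^{\bxi}$ for the vertex of $P$ of largest $\bxi$-weight, and extend this notation to differences. A \emph{greedy basis} of $\cG(\one)$ is built by going through the spaces $\cG_{\bo}$ in order of decreasing weight and taking from each as many new independent vectors as possible. Its first $r$ vectors have the largest total weight among all choices of $r$ independent vectors. Hence
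\begin{equation}\label{greedy}
Q_r(\cG)^{\bxi}\ \text{ is the exponent of the $r$th vector of a greedy basis.}
\end{equation}

Now let $\cL$ be a graded space of $m\times n$ matrices of full normal rank. For $0\le j\le m-n$, let $\cL^{(j)}$ be the span of all products
\begin{equation}\label{products}
\Det M_0(\bl)\wedge M_1(\bl)\bx\wedge\dots\wedge M_j(\bl)\bx,\qquad M_0,\dots,M_j\in\cL .
\end{equation}
These are polynomials in $\bl$ with values in $\bigwedge^{n+j}\C^m\otimes\C[\bx]_j$, where $\C[\bx]_j$ denotes the forms of degree $j$ in $x_1,\dots,x_n$. The span is invariant under scaling of the $\lambda_i$, so it is a graded space. We define
\begin{align}
\chi_{\cL}(\tau)&=\vol(\tau\Sigma)-\sum_{j=0}^{m-n}(-1)^j\sum_r\vol\big(\tau\Sigma-Q_r(\cL^{(j)})\big),\label{chi}\\
\nu(\cL)&=\chi_{\cL}(0)=\sum_{j=0}^{m-n}(-1)^{k-1-j}\sum_r\vol Q_r(\cL^{(j)}).\label{nu}
\end{align}
Two examples with $k=2$ show how these formulas are used.

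\begin{example}
Let $\cL$ consist of all $(n+1)\times n$ matrix polynomials of degree at most $d$. Then $\cL^{(0)}$ contributes $n+1$ copies of $nd\,\Sigma$, and $\cL^{(1)}$ contributes $n$ copies of $(n+1)d\,\Sigma$. Thus
\[
\chi_{\cL}(\tau)=\tfrac12\big[\tau^2-(n+1)(\tau-nd)^2+n(\tau-(n+1)d)^2\big]=\tfrac12d^2n(n+1),
\]
which is \eqref{dense}. For $n\times n$ matrices we get instead $\chi_{\cL}(\tau)=nd\,\tau-\frac12n^2d^2$, and the eigenvalues form a curve of degree $nd$.
\end{example}

\begin{example}
Consider the $3\times2$ problem
\[
A_{00}+\lambda A_{10}+\mu A_{01}+c_1\lambda^2\bu_1\bv_1^T+c_2\lambda\mu\,\bu_2\bv_2^T+c_3\mu^2\bu_3\bv_3^T
\]
with free $A_{il}$ and $c_i$. Let the $\bv_i$ be pairwise independent, and let the $\bu_i$ be pairwise independent vectors in the span of $\be_1,\be_2$. Write $\square=[0,1]^2$, and let $\bo_i$ be the exponent that goes with $c_i$. The space $\cL^{(0)}$ is spanned by $\be_1\wedge\be_2$ with the exponents in $2\Sigma+\square$, and by the $\bu_i\wedge\be_3$ with the exponents in $2\Sigma$ and $\bo_i+\Sigma$. By \eqref{greedy}, its $Q_r$ are $2\Sigma+\square$, $3\Sigma$, and $\Sigma+\square$, with areas $7$, $\frac92$, and $\frac72$. For $\cL^{(1)}$ we get $3\Sigma+\square$ twice, with area $\frac{23}2$. The two lists have the same Minkowski sum, so $\chi_{\cL}$ is constant, and its value is $23-15=8$. For generic $\bu_i$ the number is $10$ (Example~\ref{ex:quad}), whereas \eqref{dense} gives $12$.
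\end{example}

\section{Maximal minors of linear matrices}\label{sec:minors}
The lemmas in this section are tools, and we claim no novelty for them. Their core is \cite[Thm.~3.2]{CDG}. We need that theorem together with a description of the syzygies, so we give proofs, which follow the idea of \cite{CDG} to compare with the ideal of the bases of a matroid. Related multigraded ideals for a pair of linear spaces are studied by Berget and Fink \cite{BF}.

Let $R=\C[\bt]$ and let $I\subseteq R$ be generated by forms of degree $n$. Let $F_0(I)=I_n$. For $j\ge1$, let $F_j(I)\subseteq\bigwedge^jR_1\otimes I_n$ be the space of functions $f(\bh_1,\dots,\bh_j;\bt)$ that are alternating and multilinear in the $\bh_i$, belong to $I_n$ as functions of $\bt$, and vanish when $\bh_1=\bt$. These are the Koszul cycles, so $F_j(I)=\Tor_j(I,\C)_{n+j}$. A homogeneous ideal $I$ has an \emph{$n$-linear resolution} if every $\Tor_j(I,\C)$ is concentrated in degree $n+j$. In this case the minimal free resolution of $R/I$ is
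\begin{equation}\label{res}
\cdots\to F_1(I)\otimes R\to F_0(I)\otimes R\to R,
\end{equation}
where the map at a point $\bc$ substitutes $\bc$ for $\bh_1$, or for $\bt$ if $j=0$; see \cite[Ch.~7]{EisGS}.

For an $m\times n$ matrix $N(\bt)$ of linear forms, let $I(N)$ be the ideal of $n\times n$ minors. Put
\[
\phi_j(\bh_1,\dots,\bh_j;\bt)=\Det N(\bt)\wedge N(\bh_1)\bx\wedge\dots\wedge N(\bh_j)\bx,
\]
and let $C_j(N)\subseteq\bigwedge^{n+j}\C^m\otimes\C[\bx]_j$ be the span of the values of $\phi_j$. Since $\Det N(\bt)\wedge N(\bt)\bx=0$, we have an injective map
\begin{equation}\label{dual}
C_j(N)^*\to F_j(I(N)),\qquad \ell\mapsto\ell\circ\phi_j .
\end{equation}
We are interested in two properties of $N$.
\begin{enumerate}
\item[a)] The ideal $I(N)$ and its initial ideals for all monomial orders have $n$-linear resolutions, and these initial ideals are squarefree.
\item[b)] The map \eqref{dual} is bijective for every $j$.
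\end{enumerate}

\begin{lemma}\label{rows}
Suppose that the variables are divided into $m$ nonempty groups and that row $i$ of $N$ involves only group $i$. Then a) and b) hold, and the leading monomials of the nonzero $n\times n$ minors generate the initial ideal for every monomial order.
\end{lemma}

\begin{proof}
First let row $i$ be $z_i\bv_i^T$ with a single variable $z_i$. Then $I=I(N)$ is a squarefree monomial ideal, and $C_j(N)$ is spanned by the elements
\begin{equation}\label{span}
\be_B\wedge\be_S\prod_{i\in S}\bv_i^T\bx,
\end{equation}
where $(\bv_i)_{i\in B}$ is a basis, $|S|=j$, $S\cap B=\emptyset$, and $\be_B=\bigwedge_{i\in B}\be_i$. We use induction on $m$. The cases $n=0$, where $I=R$, and $m<n$, where $I=0$, are trivial. If $\bv_m=\zero$, we delete the last row and its variable.

Otherwise let $N'$ consist of the first $m-1$ rows, and let $N''$ be the restriction of $N'$ to the hyperplane $\bv_m^T\bx=0$. Their ideals in $R$ satisfy $I'\subseteq I''$ and $I=I'+z_mI''$, and there is an exact sequence
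\[
0\to z_mI'\to I'\oplus z_mI''\to I\to0 .
\]
By induction and the long exact sequence of $\Tor$, the ideal $I$ has an $n$-linear resolution, and
\[
\dim F_j(I)\le\dim C_j(N')+\dim C_j(N'')+\dim C_{j-1}(N'),
\]
where $C_{-1}=0$. The elements \eqref{span} without the factor $\be_m$ span $C_j(N')$, and the others span a complement. Restriction to $\bv_m^T\bx=0$ maps this complement onto a copy of $C_j(N'')$, which comes from $m\in B$. The kernel contains a copy of $C_{j-1}(N')$, which comes from $m\in S$. Hence $\dim C_j(N)\ge\dim F_j(I)$, and b) follows.

In the general case choose a point with nonzero coordinates at which no nonzero minor of $N$ vanishes. Multiplying its $i$th group of coordinates by $z_i$ parametrizes a subspace. The ideal $\mathfrak a$ of this subspace is generated by independent linear forms $l_1,\dots,l_b$. The restriction $N_0$ of $N$ to the subspace is of the type just treated, and nonzero minors of $N$ restrict to nonzero minors of $N_0$. Put $I_0=I(N_0)\subseteq R_0=R/\mathfrak a$.

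The syzygies of the nonzero minors of $N_0$ are generated by $F_1(I_0)$. By b) for $N_0$, these generators are restrictions of functions $\ell\circ\phi_1$. So every syzygy lifts to a syzygy of the minors of $N$. This gives $I\cap\mathfrak a=\mathfrak aI$, that is, $\Tor_1(R/I,R/\mathfrak a)=0$. Therefore $l_1,\dots,l_b$ is a regular sequence on $R/I$, and $I$ has the same graded Betti numbers as $I_0$. In particular, its resolution is $n$-linear. As $C_j(N_0)\subseteq C_j(N)$, we also get b).

Let $J\subseteq\ini I$ be generated by the leading monomials of the minors. It is squarefree and restricts to $I_0$. So a lift of a basis of $R_0/I_0$ generates $R/J$ over $\C[l_1,\dots,l_b]$. The Hilbert series therefore satisfy, coefficient by coefficient,
\[
H_{R/I}(z)=H_{R/\ini I}(z)\le H_{R/J}(z)\le\frac{H_{R_0/I_0}(z)}{(1-z)^b}=H_{R/I}(z).
\]
Thus $J=\ini I$, and $R/J$ is free over $\C[l_1,\dots,l_b]$. Hence $J$ also has the graded Betti numbers of $I_0$.
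\end{proof}

\begin{lemma}\label{rankone}
The matrix $N(\bt)=\sum_{e\in E}t_e\bu_e\bv_e^T$ has properties a) and b). If the $\bu_e$ span $\C^m$, every monomial initial ideal of $I(N)$ is generated by the leading monomials of the nonzero determinants $\det[\,N(\bt)\ \ (\bu_e)_{e\in G}\,]$, where $G\subseteq E$ and $|G|=m-n$.
\end{lemma}

\begin{proof}
We may assume that $I=I(N)\ne0$ and that the map $U:\C^E\to\C^m$, $\by\mapsto\sum y_e\bu_e$, is onto. Let $K=\ker U$ and $q=\dim K$. With new variables $s_e$, define
\[
\wt N(\bs,\bt):K\oplus\C^n\to\C^E,\qquad(\by,\bx)\mapsto(s_ey_e+t_e\bv_e^T\bx)_{e\in E}.
\]
Lemma~\ref{rows} applies to $\wt N$. Its maximal minors have degree $q$ in $\bs$ and degree $n$ in $\bt$. They are also \emph{multihomogeneous}, that is, homogeneous in each pair $(s_e,t_e)$. Let $\wt I=I(\wt N)$.

If $\kappa$ spans $\bigwedge^qK$, then $\iota(U\alpha)=\kappa\wedge\alpha$ defines an injective map $\iota:\bigwedge\C^m\to\bigwedge\C^E$. The map $\wt N(\one,\bt)$ is the inclusion on $K$ and induces $N(\bt)$ modulo $K$. For a suitable scaling of $\kappa$ we thus have
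\begin{equation}\label{lift}
\wt\phi_j\big((\zero,\bh_1),\dots,(\zero,\bh_j);(\one,\bt)\big)=\iota\,\phi_j(\bh_1,\dots,\bh_j;\bt).
\end{equation}
The case $j=0$ shows that setting $\bs=\one$ turns $\wt I$ into $I$. Up to a nonzero factor, it turns the minor that omits the rows $G$ into the determinant in the statement.

Extend a given monomial order to $\C[\bs,\bt]$ by comparing the $\bt$-parts first. Each element of $I$ arises from a multihomogeneous element of $\wt I$ by setting $\bs=\one$, and the monomials of such an element are determined by their $\bt$-parts. Hence $\ini I$ arises from $\ini\wt I$ by setting $\bs=\one$. This gives the stated generators, which are squarefree of degree $n$.

Consider the minimal free resolution of $\wt I$ or of $\ini\wt I$. The generators of its $j$th module have total degree $q+n+j$ and $\bs$-degree at least $q$. Therefore
\begin{equation}\label{bideg}
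\text{their $\bt$-degree is at most $n+j$, with equality only in $\bs$-degree $q$.}
\end{equation}
Setting $\bs=\one$ is exact on multigraded modules, because it amounts to inverting the $s_e$ and taking the part of multidegree zero. We obtain free resolutions of $I$ and $\ini I$ whose $j$th modules are generated in degrees at most $n+j$. Both ideals are generated in degree $n$, so a) holds.

For b), let $f\in F_j(I)$. Multihomogenize $f$, giving the $e$th coordinate of each $\bh_i$ the multidegree of $t_e$, and multiply by a suitable monomial in $\bs$. The result $\wt f$ is a cycle of $\bt$-degree $n+j$ in the Koszul complex of the variables $\bt$ with coefficients in $\wt I$. There are no boundaries in this degree, so these cycles form the part of $\bt$-degree $n+j$ of $\Tor_j(\wt I,\C[\bs,\bt]/(\bt))$. We compute this part from the minimal resolution. By \eqref{bideg} for $j-1$ and $j$, it is a quotient of a free $\C[\bs]$-module generated in $\bs$-degree $q$.

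So $\wt f$ is a $\C[\bs]$-linear combination of cycles of $\bs$-degree $q$. Such cycles lie in $F_j(\wt I)$, and by Lemma~\ref{rows} they have the form $\ell\circ\wt\phi_j$. Setting $\bs=\one$ and using \eqref{lift}, we see that $f$ lies in the image of \eqref{dual}.
\end{proof}

For $\bw\in\Z^E$, give the weight $w_e$ to $t_e$ and to the $e$th coordinate of each $\bh_i$. For a space $F$ of polynomials, let $\ini_{\bw}F$ be spanned by the parts of highest weight of its elements. If $F$ has finite dimension, this is the limit of $F$ in the Grassmannian when the variables are scaled by $\theta^{w_e}$ and $\theta\to\infty$.

\begin{lemma}\label{limits}
Let $I=I(N)$ with $N$ as in Lemma~\ref{rankone}. For every $\bw\in\Z^E$, the ideal $\ini_{\bw}I$ has an $n$-linear resolution, and $F_j(\ini_{\bw}I)=\ini_{\bw}F_j(I)$ for all $j$.
\end{lemma}

\begin{proof}
A monomial initial ideal of $\ini_{\bw}I$ is also one of $I$, and graded Betti numbers do not decrease on passing to an initial ideal \cite[Thm.~8.29]{MS}. So the first claim follows from a). The ideals $I$ and $\ini_{\bw}I$ have linear resolutions and the same Hilbert function, hence the same Betti numbers. The evident inclusion $\ini_{\bw}F_j(I)\subseteq F_j(\ini_{\bw}I)$ is therefore an equality.
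\end{proof}

\section{Rectangular MEPs of full normal rank}\label{sec:count}
We can now state the main result. The degree of an algebraic set $Z\subseteq\T$ is the sum of the degrees of the closures in $\PP^k$ of its components of largest dimension.

\begin{theorem}\label{main}
Let $\cL$ be an admissible structure of size $m\times n$ and of full normal rank. Let $Z$ be the set of eigenvalues in $\T$ of a generic $M\in\cL$.
\begin{enumerate}
\item[1)] If $Z$ is empty, then $\chi_{\cL}=0$. Otherwise $\chi_{\cL}$ has degree $\delta=\dim Z$ and leading coefficient $\deg(Z)/\delta!$.
\item[2)] The set $Z$ is finite if and only if $\chi_{\cL}$ is constant. In this case it consists of exactly
\[
\nu(\cL)=\sum_{j=0}^{m-n}(-1)^{k-1-j}\sum_r\vol Q_r(\cL^{(j)})
\]
eigenvalues, and all of them are simple.
\end{enumerate}
\end{theorem}

We first fix some notation. Let the matrices $\bl^{\bo_e}\bu_e\bv_e^T$, $e\in E$, span $\cL$. Put $N(\bt)=\sum t_e\bu_e\bv_e^T$, $I=I(N)$, and $F_j=F_j(I)$. With $\bl*\bc=(\bl^{\bo_e}c_e)_{e}$, the members of $\cL$ are
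\[
M_{\bc}(\bl)=N(\bl*\bc),\qquad\bc\in\C^E .
\]
The torus $\T$ acts on $\bigwedge^jR_1\otimes R$ by $(\bl*f)(\bh_1,\dots;\bt)=f(\bl*\bh_1,\dots;\bl*\bt)$. We write $\theta^{\bxi}=(\theta^{\xi_1},\dots,\theta^{\xi_k})$.

\begin{lemma}\label{weights}
For generic $\bxi\in\Z^k$, the space $\lim_{\theta\to\infty}\theta^{\bxi}*F_j$ is $\T$-invariant, and its weights, with multiplicities, are the points $Q_r(\cL^{(j)})^{\bxi}$.
\end{lemma}

\begin{proof}
The products \eqref{products} are the functions $\phi_j(\bl*\bh_1,\dots,\bl*\bh_j;\bl*\bt)$ of $\bl$. Hence $\cL^{(j)}(\one)=C_j(N)$, and the component of $\ell\circ\phi_j$ of weight $\bo$ is zero if and only if $\ell$ vanishes on $\cL^{(j)}_{\bo}$.

Let $C^{>a}$ and $C^{\ge a}$ be the sums of the spaces $\cL^{(j)}_{\bo}$ with $\langle\bxi,\bo\rangle>a$ and $\langle\bxi,\bo\rangle\ge a$, respectively. By b), the elements of $F_j$ with no component of $\bxi$-weight above $a$ form the annihilator of $C^{>a}$. A generic $\bxi$ separates the weights of $\bigwedge^jR_1\otimes R_n$. So the limit is spanned by weight vectors, and $\bo$ occurs $\dim C^{\ge a}-\dim C^{>a}$ times, where $a=\langle\bxi,\bo\rangle$. This is the number of times that $\bo$ occurs in a greedy basis, and \eqref{greedy} applies.
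\end{proof}

We also recall two facts about a smooth projective toric variety $X\supseteq\T$. Let $P$ be a lattice polytope whose normal fan is refined by the fan of $X$. The lines spanned by $(\bl^{\bo})_{\bo\in P\cap\Z^k}$ extend to an equivariant line bundle on $X$, with weight $P^{\bxi}$ at the fixed point $\lim_{\theta\to\infty}\theta^{\bxi}$. Denote its first Chern class by $-[P]$. The first fact is that $\int_X(\sum a_i[P_i])^k=k!\vol(\sum a_iP_i)$ \cite[Sec.~5.4]{FulTV}. The second is Bott's residue formula \cite{EG}, by which the integral of a polynomial in the Chern classes of equivariant bundles depends only on their weights at the fixed points.

Now let $Q_1,Q_2,\dots$ be differences of such polytopes, and assume that $\Sigma$ is such a polytope as well. If an equivariant bundle $\cF$ has the weights $Q_r^{\bxi}$ at $\lim\theta^{\bxi}$ for all generic $\bxi$, then comparison with a sum of line bundles gives
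\begin{equation}\label{loc}
\int_X\ch(\cF)\,e^{\tau[\Sigma]}=\sum_r\vol(\tau\Sigma-Q_r).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}]
Choose $X$ so that its fan refines the normal fans of $\Sigma$ and of all $P_r(\cL^{(j)})$, and so that the maps $\bl\mapsto\bl*F_j$ into the Grassmannians extend to $X$. This is possible because their Pl\"ucker coordinates are multiples of monomials. We obtain equivariant bundles $\cF_j$ on $X$, and $\cF_j=0$ for $j>m-n$ by b). The substitutions in \eqref{res} map $\cF_j$ to $\cF_{j-1}$ over $\T$, hence over $X$ by continuity. They define a complex
\begin{equation}\label{complex}
0\to\cF_{m-n}\to\dots\to\cF_1\to\cF_0\to\cO
\end{equation}
on $X\times\C^E$. The cokernel of the last map is the structure sheaf of a closed subscheme $Y$.

The part $Y^\circ$ of $Y$ over $\T$ is defined by the maximal minors of $M_{\bc}(\bl)$. The substitution $\bt=\bl*\bc$ identifies it with $\T\times\operatorname{Spec}R/I$. Since $I$ has a squarefree initial ideal, $Y^\circ$ is reduced.

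Every point of $X$ has the form $p=\lim_{\theta\to\infty}\theta^{\bxi}\bl$ with $\bxi\in\Z^k$ and $\bl\in\T$. Put $w_e=\langle\bxi,\bo_e\rangle$. By Lemma~\ref{limits}, the restriction of \eqref{complex} to $\{p\}\times\C^E$ is the resolution \eqref{res} for the ideal $\bl*\ini_{\bw}I$. So in each degree in $\bc$, the complex \eqref{complex} is a finite complex of vector bundles on $X$ whose fibers are exact except at the right end. Such a complex is itself exact except at that end, and its cokernel is a vector bundle. Therefore \eqref{complex} resolves $\cO_Y$, and $Y$ is flat over $X$. In particular, every component of $Y$ dominates $X$, so $Y^\circ$ is dense in $Y$.

Next consider the fiber $Y_{\bc}\subseteq X$ of the other projection, for generic $\bc$. By generic flatness, the restriction of \eqref{complex} to $X\times\{\bc\}$ resolves $\cO_{Y_{\bc}}$. A dense open subset is dense in the general fiber, so the support of $Y_{\bc}$ is the closure of $Z$. In characteristic zero the general fiber of a reduced scheme is reduced, so $Y_{\bc}\cap\T$ is reduced. Lemma~\ref{weights} and \eqref{loc} now give
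\[
\int_X\ch(\cO_{Y_{\bc}})\,e^{\tau[\Sigma]}
=\int_X\Big(1-\sum_j(-1)^j\ch(\cF_j)\Big)e^{\tau[\Sigma]}=\chi_{\cL}(\tau).
\]

If $Z$ is empty, the left side is zero. Otherwise $\ch(\cO_{Y_{\bc}})$ is the sum of the classes of the $\delta$-dimensional components of the closure of $Z$ and of terms of lower dimension \cite[Sec.~18.3]{FulIT}. The class $[\Sigma]$ is the pullback of a hyperplane under the map $X\to\PP^k$, which is the identity on $\T$. Hence the left side is $\deg(Z)\tau^\delta/\delta!$ plus terms of lower degree. This proves 1). Item 2) follows from 1) and from the reducedness of $Y_{\bc}\cap\T$.
\end{proof}

The assumption on rank-one matrices cannot be dropped.

\begin{example}\label{ex:counter}
Let $k=2$, and let $\cL$ consist of the matrices
\[
M=\begin{bmatrix}f_0&f_1\\f_1&f_2\\f_2&f_3\end{bmatrix},\qquad \deg f_1\le2,\quad \deg f_0,\deg f_2,\deg f_3\le1 .
\]
The quadratic coefficients are multiples of one matrix of rank two. The $Q_r$ are $4\Sigma,3\Sigma,3\Sigma$ for $\cL^{(0)}$ and $5\Sigma,5\Sigma$ for $\cL^{(1)}$, so $\chi_{\cL}=8$. For generic $M$ there are a linear form $l$ and a quadratic form $q$ with $l(f_0,f_2,f_3)=1$ and $q(f_0,f_2,f_3)=f_1$. At an eigenvalue we have $(f_0,f_1,f_2,f_3)=s\,(1,z,z^2,z^3)$. Then $s=1/l(1,z^2,z^3)$, so $z$ determines the eigenvalue, and $z\,l(1,z^2,z^3)=q(1,z^2,z^3)$. Hence there are at most six eigenvalues.
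\end{example}

\subsection{Nongeneric problems}
The following condition is modeled on those in \cite{Ber,KKS}. For $M\in\cL$ write $\Det M(\bl)=\sum\bl^{\bo}\bg_{\bo}$. We call $M$ \emph{degenerate} if there are $\zero\ne\bxi\in\Z^k$ and $\bl\in\T$ such that
\begin{equation}\label{degen}
\sum_{\langle\bxi,\bo\rangle=a}\bl^{\bo}\bg_{\bo}\ \in\sum_{\langle\bxi,\bo\rangle>a}\cL^{(0)}_{\bo}\qquad\text{for all }a\in\Z .
\end{equation}

\begin{theorem}\label{special}
Let $\cL$ be an admissible structure of size $(n+k-1)\times n$ and of full normal rank, with $\chi_{\cL}$ constant. Let $M\in\cL$ have full normal rank.
\begin{enumerate}
\item[1)] The multiplicities of the isolated eigenvalues of $M$ in $\T$ add up to at most $\nu(\cL)$.
\item[2)] If $M$ is not degenerate, all its eigenvalues in $\T$ are isolated and equality holds in 1). A generic $M$ is not degenerate.
\item[3)] If $\nu(\cL)>0$ and $\cL(\one)\bx=\C^{n+k-1}$ for every $\bx\ne\zero$, then the inequality in 1) is strict for every degenerate $M$.
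\end{enumerate}
\end{theorem}

\begin{proof}
Let $M=M_{\bc}$ and let $\bl\in\T$ be an isolated eigenvalue. Then $Y$ has dimension at most $|E|$ at $(\bl,\bc)$, so its codimension there is at least $k$. The maximal minors of an $(n+k-1)\times n$ matrix define a scheme of codimension at most $k$, which is Cohen--Macaulay where equality holds \cite[Thm.~18.18]{EisCA}. Consequently $Y\to\C^E$ is flat at $(\bl,\bc)$, and it is finite and flat between suitable analytic neighborhoods. So for $\bc'$ near $\bc$, the multiplicities of the eigenvalues of $M_{\bc'}$ near $\bl$ add up to the multiplicity of $\bl$. Taking $\bc'$ generic proves 1).

The points of $X\setminus\T$ are the limits $p=\lim\theta^{\bxi}\bl$ with $\bxi\ne\zero$. Such a point lies in $Y_{\bc}$ if and only if all elements of $\ini_{\bw}F_0$ vanish at $\bl*\bc$. The function $\ell\circ\phi_0$ has no terms of weight above $a$ exactly when $\ell$ annihilates the right side of \eqref{degen}. Its part of weight $a$, evaluated at $\bl*\bc$, is the value of $\ell$ on the left side. Thus $p\in Y_{\bc}$ is equivalent to \eqref{degen}, and $M$ is not degenerate if and only if $Y_{\bc}\subset\T$.

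This inclusion holds for generic $\bc$, because $Y_{\bc}$ is then the closure of a finite subset of $\T$. Whenever it holds, $Y_{\bc}$ is both projective and affine, hence finite. Since $X$ is compact, $Y_{\bc'}$ stays near $Y_{\bc}$ for $\bc'$ near $\bc$. This gives equality in 1) and proves 2).

Under the assumptions of 3), the solutions of $N(\bt)\bx=\zero$ form a vector bundle over $\PP^{n-1}$. So the zero set of $I$ is irreducible, and therefore so are $Y^\circ$ and $Y$. As $\nu(\cL)>0$, the points $(\bl',\bc')\in Y^\circ$ with generic $\bc'$ are dense in $Y$. If $p\in Y_{\bc}\setminus\T$, there are thus generic $\bc'$ arbitrarily close to $\bc$ for which $M_{\bc'}$ has an eigenvalue near $p$. This eigenvalue is not among those counted in the proof of 1).
\end{proof}

\section{Rectangular MEPs of arbitrary normal rank}\label{sec:singular}
Let $\cL$ be an admissible structure of any size and of normal rank $\rho$, spanned by the matrices $\bl^{\bo_e}\bu_e\bv_e^T$. By the Cauchy--Binet formula, $\rho$ is the largest size of a subset of $E$ on which both the $\bu_e$ and the $\bv_e$ are independent. The matroid intersection theorem (see \cite{Lov}) gives a subset $E'\subseteq E$ such that
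\[
\rho=a+b,\qquad a=\dim\operatorname{span}\{\bu_e:e\in E'\},\qquad b=\dim\operatorname{span}\{\bv_e:e\notin E'\}.
\]
In bases adapted to these two spans, every $M\in\cL$ has the form
\[
M=\begin{bmatrix}M'&*\\0&M''\end{bmatrix},
\]
where $M'$ has $a$ rows and $M''$ has $b$ columns. The transposes of the blocks $M'$ form an admissible structure $\cL'$, and the blocks $M''$ form an admissible structure $\cL''$. We have
\begin{equation}\label{blocks}
\rank M'+\rank M''\le\rank M\le\min\{\rank M'+b,\ a+\rank M''\},
\end{equation}
so both structures have full normal rank. We put $\chi=\chi_{\cL'}+\chi_{\cL''}$, omitting the first term if $a=0$ and the second if $b=0$.

\begin{theorem}\label{singular}
A generic member of an admissible structure has finitely many eigenvalues in $\T$ if and only if $\chi$ is constant. In this case there are exactly $\chi(0)$ of them, and all are simple.
\end{theorem}

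\begin{proof}
By \eqref{blocks}, the eigenvalues of $M$ are those of $M'$ together with those of $M''$. By Theorem~\ref{main}, each term of $\chi$ is zero or has a positive leading coefficient. So $\chi$ is constant if and only if both terms are, which proves the criterion.

The block $M'$ depends only on the $c_e$ with $e\in E'$, and $M''$ depends only on the others. Letting $\T$ act on the latter coefficients translates the eigenvalues of $M''$ in $\T$ and leaves $M'$ unchanged. Hence, if the two sets are finite, they are generically disjoint. Finally, the ideal of minors of order $\rho$ of $M$ is the product of the ideals of maximal minors of $M'$ and $M''$. So the eigenvalues are simple.
\end{proof}

Theorem~\ref{singular} also determines the number of distinct eigenvalues in all of $\C^k$. Setting some $\lambda_i$ to zero in a generic $M\in\cL$ gives a generic member of an admissible structure in the remaining parameters. If the normal rank drops, the whole coordinate subspace consists of eigenvalues. Otherwise the theorem applies to the points whose remaining components are nonzero. The origin requires only a rank test. Eigenvalues with zero components need not be simple.

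This extra step is unnecessary for a family that is invariant under the shifts $\bl\mapsto\bl+\ba$. Indeed, a generic shift of a generic member is again generic, and no component of its spectrum lies in a coordinate hyperplane.

We may also add a fixed constant matrix $A$ of any rank. On the space $\{(\by,\bx):\sum y_e\bu_e=A\bx\}$ consider the map
\[
(\by,\bx)\mapsto\big(c_e'y_e+c_e\bl^{\bo_e}\bv_e^T\bx\big)_{e\in E}.
\]
For generic $c_e,c'_e$ it is a generic member of an admissible structure. At every $\bl$ its kernel is isomorphic to that of $A+\sum(c_e/c_e')\bl^{\bo_e}\bu_e\bv_e^T$. The two problems therefore have the same eigenvalues.

\section{Prescribed ranks}\label{sec:ranks}
In this section and the next we take $m=n+k-1$. If only the row spaces of the coefficients are restricted, \eqref{nu} becomes a sum of $\binom{n+k-1}{k}$ mixed volumes. For coordinate subspaces this is the known formula for column supports \cite{Est09,LSSV}. The general case could also be obtained from the bundles of \cite{KKS} and the Porteous formula.

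\begin{theorem}\label{ranks}
Let $\mathcal V=\bigoplus\bl^{\bo}V_{\bo}$ be a graded space with $\mathcal V(\one)=\C^n$, and put $Q_s=Q_s(\mathcal V)$. An RMEP of size $(n+k-1)\times n$ in which each $A_{\bo}$ is generic with rows in $V_{\bo}$ has exactly
\begin{equation}\label{rankformula}
\sum_{1\le s_1\le\dots\le s_k\le n}\MV(Q_{s_1},\dots,Q_{s_k})
\end{equation}
eigenvalues in $\T$, all simple. The same holds if the $A_{\bo}$ are generic of ranks $r_{\bo}\le n$ with $\sum r_{\bo}\ge n$, where now $Q_s=P_s-P_{s-1}$ and
\[
P_s=\Big\{\sum a_{\bo}\bo:\ 0\le a_{\bo}\le r_{\bo},\ \sum a_{\bo}=s\Big\}.
\]
\end{theorem}

\begin{proof}
The structure is admissible and has full normal rank. The space $\cL^{(j)}$ is spanned by the elements
\[
\bl^{\bo_1+\dots+\bo_{n+j}}\det[\bg_1\ \cdots\ \bg_n]\;\be_J\prod_{i>n}\bg_i^T\bx,\qquad\bg_i\in V_{\bo_i},\quad|J|=n+j .
\]
For generic $\bxi$, let $\bv_1,\dots,\bv_n$ be a greedy basis for $\mathcal V$, with exponents $\ba_s=Q_s^{\bxi}$. A vector of $V_{\bo}$ is a combination of those $\bv_s$ whose weight is at least that of $\bo$. Expanding the $\bg_i$ in this way shows that the vectors $\be_J\,(\bv_{s_1}^T\bx)\cdots(\bv_{s_j}^T\bx)$, $s_1\le\dots\le s_j$, form a greedy basis for $\cL^{(j)}$. Their exponents are $\ba_1+\dots+\ba_n+\ba_{s_1}+\dots+\ba_{s_j}$.

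We apply \eqref{loc}, after refining the fan of $X$ if necessary. With $q_s=[Q_s]$, $z_s=e^{-q_s}$, and the complete symmetric polynomials $h_j$, we get
\[
\chi_{\cL}(\tau)=\int_Xe^{\tau[\Sigma]}\Psi,\qquad
\Psi=1-\sum_{j}(-1)^j\binom m{n+j}z_1\cdots z_n\,h_j(z_1,\dots,z_n).
\]
Regard the $q_s$ as indeterminates. By Lagrange interpolation, $\sum_sy_s^p/\prod_{l\ne s}(y_s-y_l)$ equals $h_{p-n+1}(y_1,\dots,y_n)$ for $p\ge0$, and it equals $(-1)^{n-1}/(y_1\cdots y_n)$ for $p=-1$. The binomial theorem then gives
\[
\Psi=\sum_{s=1}^n\frac{(1-z_s)^m}{\prod_{l\ne s}(1-z_s/z_l)} .
\]
The part of lowest degree is $\sum_sq_s^m/\prod_{l\ne s}(q_s-q_l)=h_k(q_1,\dots,q_n)$. So $\chi_{\cL}$ is the constant \eqref{rankformula}, and Theorem~\ref{main} applies.

Generic matrices of ranks $r_{\bo}$ are obtained by choosing first generic subspaces $V_{\bo}$ of these dimensions and then generic rows in them. From such subspaces one can pick $a_{\bo}$ vectors each, all independent, exactly when $a_{\bo}\le r_{\bo}$ and $\sum a_{\bo}\le n$. This gives the stated $P_s$, since the constraints on the $a_{\bo}$ define a polytope with integer vertices.
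\end{proof}

If all coefficients are unrestricted and the exponents have convex hull $P$, then every $Q_s$ equals $P$. The case $P=d\Sigma$, together with the invariance under shifts, recovers \eqref{dense}.

\begin{example}\label{ex:quad}
Consider a quadratic two-parameter problem of size $(n+1)\times n$ in which $A_{20},A_{11},A_{02}$ are generic of rank $r$ and the other coefficients are generic. Let $T_1=\conv\{\zero,2\be_1,\be_2\}$ and $T_2=\conv\{\zero,\be_1,2\be_2\}$. By \eqref{greedy}, the list $Q_1,\dots,Q_n$ is the beginning of the sequence that has $r$ copies each of $2\Sigma$, $\square$, and $T_1+T_2-2\Sigma$, followed by copies of $\Sigma$. The mixed volumes of these four are
\[
\begin{bmatrix}4&4&4&2\\4&2&2&2\\4&2&0&2\\2&2&2&1\end{bmatrix}.
\]
The family is invariant under shifts. With $\gamma(a)=\frac12a(a+1)$ for $a\ge0$ and $\gamma(a)=0$ for $a<0$, the number of eigenvalues in $\C^2$ is therefore
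\[
4\gamma(n)-2\gamma(n-r)-2\gamma(n-2r)+\gamma(n-3r).
\]
It goes from $\frac12n(n+1)$ at $r=0$ to $2n(n+1)$ at $r=n$.
\end{example}

\section{Prescribed degrees}\label{sec:degrees}
We now fix arbitrary vectors $\bu_e\in\C^{n+k-1}$ and $\bv_e\in\C^n$ and consider
\begin{equation}\label{degproblem}
M(\bl)=\sum_{e\in E}f_e(\bl)\,\bu_e\bv_e^T,\qquad f_e\text{ generic of degree }d_e\ge1 .
\end{equation}
For a subspace $W\subseteq\C^n$, let $U(W)$ be the span of those $\bu_e$ for which $\bv_e^T$ does not vanish on $W$.

Order the subsets $B\subseteq E$ by their weight $\sum_{e\in B}d_e$, and break ties lexicographically. For $G\subseteq E$ with $|G|=k-1$, let $B(G)$ be the largest set $B\subseteq E\setminus G$ in this order for which $(\bv_e)_{e\in B}$ and $(\bu_e)_{e\in B\cup G}$ are bases, if there is one. Finding $B(G)$ is a weighted matroid intersection problem. Let $\cS$ be the family of $k$-element subsets of $E$ that meet all the sets $B(G)$.

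\begin{theorem}\label{degrees}
Problem \eqref{degproblem} has full normal rank and finitely many eigenvalues in $\C^k$ if and only if
\begin{equation}\label{hall}
\dim U(W)\ge\dim W+k-1\qquad\text{for every subspace }W\ne\{\zero\}.
\end{equation}
In this case $\cS$ has $\binom{n+k-1}{k}$ members, the eigenvalues are simple, and their number is
\begin{equation}\label{degformula}
\sum_{S\in\cS}\ \prod_{e\in S}d_e .
\end{equation}
\end{theorem}

\begin{proof}
Let $N(\bt)=\sum t_e\bu_e\bv_e^T$, and let $\sigma\le k$ be the codimension of the zero set of $I=I(N)$. We claim that $\sigma=k$ is equivalent to \eqref{hall}. The matrix $N(\bt)$ maps $W$ into $U(W)$. If $W$ violates \eqref{hall}, this restriction fails to be injective on a nonempty set of codimension less than $k$.

Conversely, assume \eqref{hall}. For $\bx\ne\zero$ let $W$ be the common kernel of the $\bv_e^T$ that vanish at $\bx$. The equation $N(\bt)\bx=\zero$ imposes $\dim U(W)$ independent conditions on $\bt$. Only finitely many $W$ occur, and the lines in $W$ depend on $\dim W-1$ parameters. So $\sigma\ge k$, which proves the claim.

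If $I=0$, the normal rank is not full and \eqref{hall} fails. Assume $I\ne0$. The structure $\cL$ of \eqref{degproblem} is invariant under shifts, so it suffices to consider eigenvalues in $\T$. Let $\mathcal K$ be the one-parameter structure spanned by the matrices $\lambda^{d_e}\bu_e\bv_e^T$. Expanding \eqref{products} gives $\cL^{(j)}_{\bo}=\sum_{a\ge|\bo|}\mathcal K^{(j)}_a$, where $|\bo|$ is the total degree. If $a_{j1}\ge a_{j2}\ge\cdots$ are the exponents of a greedy basis for $\mathcal K^{(j)}$ with $\xi=1$, it follows that $P_r(\cL^{(j)})=(a_{j1}+\dots+a_{jr})\Sigma$. Hence $\chi_{\cL}(\tau)$ is the coefficient of $\theta^k$ in $e^{\tau\theta}\Psi(e^{-\theta})$, where
\[
\Psi(z)=1-\sum_j(-1)^j\sum_rz^{a_{jr}}.
\]

By Lemmas~\ref{limits} and~\ref{weights}, applied to $\mathcal K$, the $a_{jr}$ are the weights of $F_j(\ini_{\bd}I)$ for $\bd=(d_e)_e$. So $\Psi(z)/\prod_e(1-z^{d_e})$ is the Hilbert series of $R/\ini_{\bd}I$ for the grading $\deg t_e=d_e$. It is also that of $R/J$, where $J$ is the lexicographic initial ideal of $\ini_{\bd}I$. Since $J$ is squarefree, counting the monomials outside $J$ by their supports gives
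\[
\Psi(z)=\sum_S\ \prod_{e\in S}(1-z^{d_e})\prod_{e\notin S}z^{d_e},
\]
where $S$ runs over the subsets of $E$ that meet the support of every generator of $J$. The smallest such sets have $\sigma$ elements. Thus $\Psi(e^{-\theta})$ starts with $\theta^\sigma\sum_{|S|=\sigma}\prod_{e\in S}d_e$, and $\chi_{\cL}$ has degree $k-\sigma$. Theorem~\ref{main} now gives the criterion.

Let $\sigma=k$. Then the $\bu_e$ span $\C^{n+k-1}$ by \eqref{hall}. By Lemma~\ref{rankone} and the Cauchy--Binet formula, the supports of the generators of $J$ are the sets $B(G)$. So $\chi_{\cL}$ equals \eqref{degformula}. Finally, $|\cS|$ is the degree of $R/J$ in the standard grading, and hence that of $R/I$. In codimension $k$ the Eagon--Northcott complex resolves $R/I$ \cite[Sec.~A2.6]{EisCA}, so this degree is the same as for a matrix of indeterminates, namely $\binom{n+k-1}{k}$.
\end{proof}

\begin{example}
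Let the entries of $M$ be independent generic polynomials of degrees $d_{il}\ge1$. The sets $B(G)$ are then the heaviest assignments of $n$ rows to the $n$ columns, which form a matching field in the sense of Sturmfels and Zelevinsky \cite{SZ}. A member of $\cS$ must use $k$ different rows, or it would miss some set of $n$ rows. Let $K$ be its set of rows. In row $i\in K$ it must contain the entry $(i,l(K,i))$ chosen by the heaviest assignment of row $i$ and the rows outside $K$. So $K$ determines the member, and every $K$ occurs because $|\cS|=\binom{n+k-1}{k}$. The number of eigenvalues is
\[
\sum_{|K|=k}\ \prod_{i\in K}d_{i,l(K,i)} .
\]
This may be compared with the alternating sum for the local multiplicity in \cite[Cor.~9]{Est12}. For $k=3$ and rows of degrees $(2,1),(2,1),(1,2),(1,2)$ we get $8+4+8+4=24$. Formula \eqref{dense} and the bounds by row or column degrees all give $32$.
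\end{example}

\section{Conclusions}\label{sec:concl}
We have extended the count \eqref{dense} to RMEPs whose coefficients are generic and independent in spaces spanned by rank-one matrices. For this class we have a necessary and sufficient condition for a finite spectrum and the exact number of eigenvalues, for every size and normal rank. Table~\ref{tab} lists the counts for the usual size.

\begin{table}[htb]
\centering
\caption{Number of eigenvalues in $\T$ of generic $(n+k-1)\times n$ problems of full normal rank.}\label{tab}
\medskip
{\small\begin{tabular}{lll}\hline
Structure & Number & Source\\\hline
All monomials of degree at most $d$ & $d^k\binom{n+k-1}{k}$ & \cite{HKP}\\[1mm]
Prescribed ranks or row spaces & $\sum\MV(Q_{s_1},\dots,Q_{s_k})$ & Theorem~\ref{ranks}\\[1mm]
$\sum f_e\bu_e\bv_e^T$ with $d_e\ge1$ and \eqref{hall} & $\sum_{S\in\cS}\prod_{e\in S}d_e$ & Theorem~\ref{degrees}\\[1mm]
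Admissible $\cL$ with constant $\chi_{\cL}$ & $\nu(\cL)$ & Theorem~\ref{main}\\\hline
\end{tabular}}
\end{table}

Two kinds of problems remain outside these results. The formula can fail for coefficient spaces that are not spanned by rank-one matrices, as Example~\ref{ex:counter} shows. It also does not take into account relations between different coefficients. Such relations occur in the ARMA and LTI problems of \cite{HKP}, whose exact numbers of eigenvalues we have not determined.

\end{document}
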